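# CONTINUOUS MASS COMPATIBLE WITH FINITELY MANY DRAWS FROM A PÓLYA URN

Claude

*Autonomous unpublished manuscript*

> Fix a Pólya urn whose initial measure has a nonatomic part of mass $\theta>0$. A random probability measure whose samples of every size follow the urn is discrete. When only samples of size $N$ must follow it, the supremum of the expected continuous mass is shown to be asymptotic to $4\theta/N^2$ as $N\to\infty$. The supremum is also found asymptotically when an error $\varepsilon$ in total variation is allowed, with $\varepsilon\to0$ at any rate. It is asymptotic to $\varepsilon+2\theta/(N\log(1/\varepsilon))$ if $\log(1/\varepsilon)=o(N)$, and to $4\theta/N^2$ if $\varepsilon\le2^{-N}$. The base 2 cannot be lowered.

Fix a finite measure $\mu$ on a Polish space $X$. Write $\alpha$ for its total mass, $A$ for its set of atoms and $\theta$ for the mass of its nonatomic part $\mu^c$. We assume throughout that $\theta>0$. A *Pólya sequence with parameter $\mu$* is generated by the rule

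$$P(X_{i+1}\in\cdot\mid X_1,\dots,X_i)=\frac{\mu+\delta(X_1)+\dots+\delta(X_i)}{\alpha+i},\qquad i\ge0,\tag{1}$$

where $\delta(x)$ is the point mass at $x$. Let $Q_N$ be the law of its first $N$ terms.

Blackwell and MacQueen [2] proved that such a sequence is a sample from the random measure introduced by Ferguson [4], and that this measure is discrete. Other proofs of discreteness are in [1], [4] and [10]. The proof in [2] has a special feature. Its key estimate, inequality (10) there, bounds the expected mass outside the first $r$ draws by $\alpha/(\alpha+r)$, and this is a statement about $r+1$ draws only. In this note we determine how far a bound on the continuous mass can be improved without using more draws.

For a random probability measure $\rho$ on $X$, let $E\rho^N$ be the law of $N$ variables which, given $\rho$, are independent with distribution $\rho$. Call $D(\rho)=1-\sum_x\rho\{x\}$ the *continuous mass* of $\rho$, and put

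$$\Delta(N,\varepsilon)=\sup\{ED(\rho):\ \|E\rho^N-Q_N\|\le\varepsilon\},$$

where $\|P-Q\|=\sup_B|P(B)-Q(B)|$. A draw from the continuous part of $\rho$ gives a new color outside $A$, so the reasoning of [2] yields

$$\Delta(N,\varepsilon)\le\varepsilon+\frac{\theta}{\alpha+N-1}.\tag{2}$$

We know of no earlier study of $\Delta$. A related problem, on the possible laws of the number of colors among $N$ draws, is treated by Zhu [14]. It is well known that $ED(\rho)$ is the atom at zero of the law of $\rho\{X_1\}$ (see Pitman [9]), and moment inequalities were applied to species problems by Harris [6]. Our upper bound for $\varepsilon=0$ is the classical Christoffel bound for such an atom. For $\varepsilon>0$ we use polynomial approximation in the manner of Wu and Yang [13] and of Vinayak, Kong, Valiant and Kakade [12]. The latter bound Bernstein coefficients to obtain rates of estimation for binomial mixtures, up to constant factors.

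These one-dimensional methods do not supply examples here, since $\rho$ must reproduce the probability of every pattern of ties. Our examples come from perturbing the description of Ferguson's measure as neutral to the right (Doksum [3], Hjort [7]). The continuous mass is produced by a drift, as in Gnedin and Pitman [5].

To state the result, let

$$I(t)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t),\qquad0\le t\le1.$$

This function is convex and increasing, with $t^2/2\le I(t)\le t^2$ and $I(1)=\log2$. For $0\le\varepsilon<1$, let $\kappa=\kappa(N,\varepsilon)$ be the largest number in $[0,N]$ such that

$$NI(\kappa/N)\le\log(1/\varepsilon).\tag{3}$$

**THEOREM.** *Let $\mu$ be fixed, with $\theta>0$.*

(a) *For every $N$ we have $\Delta(N,0)\le\theta/(r(r+\alpha-1))$, where $r=\lceil N/2\rceil$. As $N\to\infty$,*

$$\Delta(N,0)=\frac{4\theta}{N^2}\,\bigl(1+O(N^{-1/2})\bigr).$$

(b) *Suppose that $E\rho_N^N=Q_N$ for each $N$ and that $N^2ED(\rho_N)\to4\theta$. Let $K\subset(0,\infty)$ be a compact set containing no zero of the Bessel function $J_1$. Then the expected number of $x\notin A$ with $N\sqrt{\rho_N\{x\}}\in K$ tends to $0$.*

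(c) *If $N\to\infty$ and $\varepsilon=\varepsilon_N\to0$, at any rate, then*

$$\Delta(N,\varepsilon)\sim\varepsilon+\frac{4\theta}{\kappa^2}.$$

Thus exact agreement with the urn improves the order $1/N$ in (2) to $1/N^2$, and no further. Part (b) says that, on the scale $N^{-2}$, a nearly extremal measure must have its weights outside $A$ close to the squared zeros of $J_1$. For Ferguson's measure the expected number in (b) tends instead to $2\theta\int_Kdy/y$.

Part (c) shows how much accuracy the improvement requires. If $\log(1/\varepsilon)=o(N)$, then $\kappa^2\sim2N\log(1/\varepsilon)$. For instance,

$$\Delta(N,N^{-p})\sim\frac{2\theta}{pN\log N}\qquad\text{for fixed }p>1,$$

so polynomial accuracy gains only a logarithm over (2). If $\varepsilon=e^{-tN}$ with $0<t<\log2$, then $N^2\Delta\to4\theta/I^{-1}(t)^2$, which exceeds $4\theta$. If $\varepsilon\le2^{-N}$, then $\kappa=N$.

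**PROOF.** We begin with $\varepsilon=0$. Write $s^{[i]}=s(s+1)\cdots(s+i-1)$, and suppose $E\rho^N=Q_N$. For $0\le i<N$, rule (1) gives

$$P(X_1\notin A,\ X_1=\dots=X_{i+1})=\frac{\theta\,i!}{\alpha^{[i+1]}}=\theta\int_0^1v^i(1-v)^{\alpha-1}dv.$$

Conditioning on $\rho$, we find that every polynomial $W$ of degree less than $N$ satisfies

$$E\Bigl[W(0)D(\rho)+\sum_{x\notin A}\rho\{x\}\,W(\rho\{x\})\Bigr]=\theta\int_0^1W(v)(1-v)^{\alpha-1}dv.\tag{4}$$

The Jacobi polynomials $P_i^{(0,\alpha-1)}(1-2v)$ equal $1$ at $v=0$. They are orthogonal for the weight $(1-v)^{\alpha-1}$, with squared norms $1/(2i+\alpha)$. Put

$$R_{m,\alpha}(v)=\frac{\sum_{i=0}^m(2i+\alpha)P_i^{(0,\alpha-1)}(1-2v)}{(m+1)(m+\alpha)}=\frac{P_m^{(1,\alpha-1)}(1-2v)}{m+1},$$

the second equality being [11, (4.5.3)]. Then

$$R_{m,\alpha}(0)=1,\qquad\int_0^1R_{m,\alpha}(v)^2(1-v)^{\alpha-1}dv=\frac1{(m+1)(m+\alpha)}.\tag{5}$$

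Taking $m=r-1$ and $W=R_{m,\alpha}^2$ in (4) gives the upper bound in (a).

Under the hypothesis of (b), the same identity gives

$$N^2E\sum_{x\notin A}\rho_N\{x\}\,R_{m,\alpha}(\rho_N\{x\})^2\to0.$$

By the Mehler–Heine formula [11, Theorem 8.1.1], $R_{m,\alpha}(y^2/N^2)\to2J_1(y)/y$ uniformly for $y\in K$. So for large $N$ each atom counted in (b) contributes at least $\min_KJ_1^2>0$ to $N^2$ times the sum. This proves (b).

We turn to the examples. For $m\ge1$, let $\lambda$ be the Gauss–Radau quadrature rule on $[0,1]$ with a node at $0$. It is a positive measure, carried by $0$ and the $m$ zeros of $R_{m,1}$ in $(0,1)$, and the signed measure

$$\sigma(dv)=\lambda(dv)-dv$$

annihilates all polynomials of degree at most $2m$. Integrating $R_{m,1}^2$ and using (5), we see that $\lambda\{0\}=a$, where $a=(m+1)^{-2}$.

Let $h\ge1$ and $n\ge\alpha+h$ be integers, and put

$$d=\max_{1\le b\le N}\ \sum_{c=1}^b\binom bc\Bigl|\int v^{c-1}(1-v)^{b-c+n}\,\sigma(dv)\Bigr|.$$

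We claim that there is a random probability measure $\rho$ with

$$\|E\rho^N-Q_N\|\le\theta d\tag{6}$$

and

$$ED(\rho)\ge\frac{\theta}{(m+1)^2}\Bigl(1-\frac{\theta}{\alpha+h}-\theta d\Bigr).\tag{7}$$

The rest of (a) follows on taking $h=\lceil\sqrt N\rceil$, $n=\lceil\alpha+h\rceil$ and $m=\lceil(N+n)/2\rceil$, for then $d=0$.

To construct $\rho$, write $s=\alpha+h-u$ for $0\le u\le\theta$, and let $\beta=\alpha+h-\theta$ be the final value of $s$. Define

$$\Lambda_u(dv)=(1-v)^{s-1}dv+(1-v)^n\sigma(dv).$$

Since $0\le(1-v)^{s-1}-(1-v)^n\le nv$, this is a positive measure, and $v^{-1}\Lambda_u(dv)\,du$ is a finite measure on $[0,\theta]\times(0,1)$. Let $(u_i,v_i)$ be the points of a Poisson process with that intensity, and put

$$S(u)=e^{-au}\prod_{u_i\le u}(1-v_i).$$

Let $\tau$ be the random probability measure on $[0,\theta]\cup\{\infty\}$ with $\tau[0,u]=1-S(u)$.

A sample of size $N$ from $\tau$ can be viewed as the death times of $N$ particles, with $\infty$ standing for survival past time $\theta$. Given the Poisson process the particles are independent. Each living particle dies at rate $a$, and also with probability $v_i$ at time $u_i$. Unconditionally, the set of living particles is a Markov chain. When $b$ are alive, a specified set of $c\ge1$ of them dies, and the others survive, at rate

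$$\int v^{c-1}(1-v)^{b-c}\Lambda_u(dv)=\frac{(c-1)!\,s^{[b-c]}}{s^{[b]}}+\int v^{c-1}(1-v)^{b-c+n}\sigma(dv).\tag{8}$$

The atom $\Lambda_u\{0\}=a$ accounts for the deaths at rate $a$.

Compare this with the chain whose rates are given by the first term on the right of (8). That chain has total rate

$$\int_0^1\frac{1-(1-v)^b}{v}(1-v)^{s-1}dv=\sum_{i=0}^{b-1}\frac1{s+i}.$$

So it makes no jump while $s$ falls from $s_1$ to $s_2$ with probability $s_2^{[b]}/s_1^{[b]}$. These factors telescope against the rates. The probability that specified sets of sizes $c_1,\dots,c_j$ die at times in $du_1,\dots,du_j$, and that the remaining $b$ particles survive, is therefore

$$\frac{\beta^{[b]}}{(\alpha+h)^{[N]}}\prod_{i=1}^j(c_i-1)!\,du_i.$$

By (1), this is the law $Q_N'$ of $N$ terms of a Pólya sequence whose parameter is Lebesgue measure on $[0,\theta]$ plus $\beta\delta(\infty)$. By (8), the two chains can be coupled so that they separate at rate at most $d$. Hence

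$$\|E\tau^N-Q_N'\|\le\theta d.\tag{9}$$

We now move $\tau$ to $X$. Choose a Borel map $f$ carrying Lebesgue measure on $[0,\theta]$ to $\mu^c$. Let $Y_1,Y_2,\dots$ be a Pólya sequence with parameter $\mu$. Given $Y_1,\dots,Y_h$, let $\pi$ be a Ferguson measure with parameter

$$\mu-\mu^c+\sum_{i\le h}\delta(Y_i),$$

which has mass $\beta$. Take all of these independent of $\tau$. Let $\rho$ be the image under $f$ of the restriction of $\tau$ to $[0,\theta]$, plus $\tau\{\infty\}\pi$.

A sample from $\rho$ is obtained from a sample from $\tau$ by applying $f$ to the finite values and replacing the infinite ones by draws from $\pi$. Apply the same operation to a vector with law $Q_N'$, and condition on $Y_1,\dots,Y_h$. The draws from $\pi$ form a Pólya sequence, by [2]. Adding the predictive probabilities for finite and for infinite values shows that the output obeys (1) with parameter $\mu+\sum_{i\le h}\delta(Y_i)$. Unconditionally, the output thus has the law of $(Y_{h+1},\dots,Y_{h+N})$, which is $Q_N$ by exchangeability. The operation does not increase total variation distance, so (9) gives (6).

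The continuous part of $\tau$ has density $aS(u)$. Its image under $f$ is absolutely continuous with respect to $\mu^c$, and so is nonatomic. Thus

$$D(\rho)=a\int_0^\theta S(u)\,du\ge a\theta\,\tau\{\infty\}.$$

By (9), $E\tau\{\infty\}\ge\beta/(\alpha+h)-\theta d$. This proves (7), and with it (a).

For (c) we may suppose, in view of (a), that $\varepsilon>0$. Put $\ell=\log(1/\varepsilon)$. Then $\ell\to\infty$, and $\kappa\to\infty$ because $\kappa^2\ge N\min(\ell,N)$. Fix $0<\gamma<\frac12$. From now on $N$ is large, and $C$ denotes positive constants depending only on $\mu$ and $\gamma$.

We take the lower bound first. Let $m=\lceil(\frac12+\gamma)\kappa\rceil$. It suffices to find $\rho$ with

$$\|E\rho^N-Q_N\|=o(\varepsilon),\qquad ED(\rho)\ge(1-o(1))\,\theta/m^2.\tag{10}$$

Indeed, replace $\rho$ by the nonatomic measure $\mu^c/\theta$, independently, with probability $\varepsilon-\|E\rho^N-Q_N\|$. The new sample law is within $\varepsilon$ of $Q_N$, so

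$$\Delta(N,\varepsilon)\ge(1-o(1))\Bigl(\varepsilon+\frac{4\theta}{(1+2\gamma)^2\kappa^2}\Bigr).\tag{11}$$

If $2m\ge N$, the example for (a) satisfies (10). Suppose then that $2m<N$, so that $\kappa<N$ and equality holds in (3). Use the construction above with $h=\lceil\sqrt N\rceil$ and $n=\lceil\gamma N\rceil$, and put $M=N+n$. We shall prove that

$$d\le Ce^{-MI(2m/M)}.\tag{12}$$

Since $2m/M\ge\kappa/N$ and $M\ge(1+\gamma)N$, this gives $d\le C\varepsilon^{1+\gamma}$. Then (10) follows from (6) and (7).

To prove (12), define $\eta>0$ by $\tanh2\eta=2m/M$. Then

$$(\cosh2\eta)^Me^{-4m\eta}=e^{-MI(2m/M)}.$$

Also $\kappa/(2N)\le\eta\le C$, so $N\eta^2$ and $m\eta$ are at least $\ell/4$ and tend to infinity. For some $b\le N$ and some choice of signs we have $d=\int F\,d\sigma$, where

$$F(v)=(1-v)^n\sum_{c=1}^b\pm\binom bcv^{c-1}(1-v)^{b-c}.$$

Let $\Gamma$ be the ellipse $z=\sin^2(\psi+i\eta)$, $|\psi|\le\pi/2$, which surrounds $[0,1]$. On $\Gamma$,

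$$|z|=\sin^2\psi+\sinh^2\eta,\qquad|z|+|1-z|=\cosh2\eta,\qquad|dz|\le C|z|^{1/2}d\psi.$$

The identity $\sin^2\phi-\sin^2\chi=\sin(\phi-\chi)\sin(\phi+\chi)$ shows that $|z-v|\ge\eta^2$ for $z\in\Gamma$ and $v\in[0,1]$. Since $|1-z|\le(\cosh2\eta)\exp(-|z|/\cosh2\eta)$ and $n\ge\gamma N$, we also have

$$|F(z)|\le|z|^{-1}(\cosh2\eta)^Me^{-N\psi^2/C}\qquad\text{on }\Gamma.$$

Let $j=\lceil1/\eta\rceil$, so that $1\le j\eta\le C$ and $j\le m/2$. Define a polynomial $U$ of degree $m$ by

$$U(\sin^2\phi)=\Bigl(\frac{\sin j\phi}{j\sin\phi}\Bigr)^2\cos\bigl(2(m-j+1)\phi\bigr).$$

On $[0,1]$ we have $|U(v)|\le\min(1,1/(j^2v))$. As $\lambda$ integrates $U^2$ exactly,

$$\int U^2\,d|\sigma|\le2\int_0^1U^2\,dv\le4/j^2\le4\eta^2.$$

Both $|\sin w|$ and $|\cos w|$ are at least $\sinh|\operatorname{Im}w|$. Hence on $\Gamma$

$$|U(z)|^{-2}\le C\eta^{-4}|z|^2e^{-4m\eta}.$$

Now $(U(z)^2-U(v)^2)/(z-v)$ is a polynomial in $v$ of degree less than $2m$, so $\sigma$ annihilates it. Cauchy's formula, with $\Gamma$ oriented positively, therefore gives

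$$\int F\,d\sigma=\frac1{2\pi i}\oint_\Gamma\frac{F(z)}{U(z)^2}\int\frac{U(v)^2}{z-v}\,\sigma(dv)\,dz.$$

The inner integral has modulus at most $4$. The other estimates give

$$d\le Ce^{-MI(2m/M)}\,\eta^{-4}\int_{-\infty}^{\infty}(|\psi|+\eta)^3e^{-N\psi^2/C}\,d\psi\le Ce^{-MI(2m/M)}\bigl((N\eta^2)^{-2}+(N\eta^2)^{-1/2}\bigr).$$

This proves (12), and hence (11).

For the upper bound in (c) we need an estimate of Bernstein coefficients, which we prove last. If a polynomial $G$ of degree at most $k\le M$ is written as

$$G(v)=\sum_{c=0}^Mg_c\binom Mcv^c(1-v)^{M-c},$$

then

$$\max_c|g_c|\le C\,(1+k/\sqrt M)\,e^{MI(k/M)}\max_{[0,1]}|G|.\tag{13}$$

We choose the parameters afresh. Let $n=\lfloor\gamma N\rfloor$ and $M=N-n$, and let $k=2m+1$ be the largest odd integer not exceeding $(1-\gamma)^2\kappa$. Then $k/M\le(1-\gamma)\kappa/N$. By convexity and (3),

$$k^2/(2M)\le MI(k/M)\le(1-\gamma)\ell.$$

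Take $G(v)=vR_{m,1}(v)^2$. In terms of the Legendre polynomials at $x=1-2v$,

$$(m+1)^2R_{m,1}(v)=P_m'(x)+P_{m+1}'(x)=(m+1)\frac{P_m(x)-P_{m+1}(x)}{1-x}.$$

For $v\le\frac12$ use Bernstein's inequality $\sqrt{1-x^2}\,|P_i'(x)|\le i$, and for $v\ge\frac12$ use $|P_i|\le1$. We get $0\le G\le2(m+1)^{-2}$ on $[0,1]$. So by (13), $g=\max_c|g_c|$ satisfies

$$g\le C(m+1)^{-2}\,\ell^{1/2}\,\varepsilon^{-(1-\gamma)}.\tag{14}$$

Call a color outside $A$ *early* if it occurs among the first $M$ draws but not among the last $n$. Let $Z$ be the number of early colors. Let $T$ be the sum of $g_c$ over these colors, where $c$ is the number of occurrences of the color. Then $|T|\le gZ$. Since $g_0=0$ and $Mg_1=G'(0)=1$, a sample from any $\rho$ satisfies

$$E(T\mid\rho)=D(\rho)+\sum_{x\notin A}G(\rho\{x\})(1-\rho\{x\})^n\ge D(\rho).\tag{15}$$

Write $E_0$ for expectation under $Q_N$. Apply (15) and (4) to Ferguson's measure, with $W=R_{m,1}^2(1-v)^n$. By (5),

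$$E_0T=\theta\int_0^1R_{m,1}(v)^2(1-v)^{n+\alpha-1}dv\le\frac{\theta}{(m+1)^2}.\tag{16}$$

We need two bounds on $Z$. Under $Q_N$ we may put the last $n$ draws first. Then $Z$ is a sum of independent indicators with means $\theta/(\alpha+i)$, $n\le i<N$, and so

$$E_0e^Z\le C.\tag{17}$$

For a sample from an arbitrary $\rho$, put $\zeta=E(Z\mid\rho)$. Then

$$E(e^{tZ}\mid\rho)\le\exp\{\zeta(e^t-1)\}\qquad\text{for all real }t.\tag{18}$$

To see this, fix $\rho$. Then $Z$ is the binomial number of the first $M$ draws that come from the continuous part, plus one indicator for each atom of $\rho$ outside $A$. We use the following facts from [8]. Multinomial counts, and likewise their negatives, are negatively associated. This property is preserved under independent unions and under increasing functions of disjoint groups of variables. Apply these facts to the counts in the first $M$ draws and the negatives of the counts in the last $n$. They show that the summands of $Z$ are negatively associated, so $E(e^{tZ}\mid\rho)$ is at most its value for independent summands. This gives (18), infinitely many atoms being handled by bounded convergence.

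Now suppose $\|E\rho^N-Q_N\|\le\varepsilon$. Let $L=2\ell$, and let $B$ be the event $\{\zeta>2L\}$. On $B$, (18) with $t=-\log2$ gives $P(Z\le L\mid\rho)\le(2/e)^L$. On the other hand, (17) gives

$$P(Z>L)\le\varepsilon+Q_N(Z>L)\le\varepsilon+C\varepsilon^2.$$

Hence, uniformly in the law of $\rho$,

$$P(B)\le(1+o(1))\,\varepsilon.\tag{19}$$

Let $T'$ be $T$ clipped to the interval $[-5Lg,5Lg]$, so that $|T-T'|\le ge^{Z-5L}$. By (17), $E_0|T-T'|\le Cg\varepsilon^2$. Off $B$, (18) with $t=1$ gives $E(|T-T'|\mid\rho)\le g\varepsilon^2$, because $2(e-1)<4$. Finally, $|ET'-E_0T'|\le10Lg\varepsilon$. With (15), (16) and (19), these bounds give

$$E(D(\rho);B^c)\le E(T;B^c)\le ET'+5Lg\,P(B)+g\varepsilon^2\le\frac{\theta}{(m+1)^2}+CLg\varepsilon.$$

By (14), the last term is at most $C(m+1)^{-2}\ell^{3/2}\varepsilon^\gamma=o(m^{-2})$. Since $D\le1$, adding (19) yields

$$\Delta(N,\varepsilon)\le(1+o(1))\Bigl(\varepsilon+\frac{4\theta}{(1-\gamma)^4\kappa^2}\Bigr).$$

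As $\gamma$ is arbitrarily small, this and (11) give (c).

Only (13) is left. Assume $|G|\le1$ on $[0,1]$. Since $g_0=G(0)$ and $g_M=G(1)$, we need only consider $0<c<M$. Put

$$H(x,y)=\sum_{i=0}^Mg_i\binom Miy^{2i}x^{2(M-i)}.$$

If $x^2+y^2\ne0$ and $w=(x+iy)/(x-iy)$, then

$$H(x,y)=(x^2+y^2)^M\,G\Bigl(\frac{2-w-w^{-1}}4\Bigr).$$

The last factor is a Laurent polynomial in $w$, with exponents between $-k$ and $k$, and is bounded by $1$ on the unit circle. By the maximum principle its modulus is at most $\max(|w|,|w|^{-1})^k$.

Let $p=c/M$, $x=\sqrt{1-p}$ and $y=\sqrt p\,e^{i\psi}$. The two numbers $|x\pm iy|^2$ are $1+t$ and $1-t$, where $t=2\sqrt{p(1-p)}\,|\sin\psi|$. Hence

$$|H|\le(1+t)^{(M+k)/2}(1-t)^{(M-k)/2}\le\exp\bigl\{MI(k/M)-\tfrac12M(t-k/M)^2\bigr\}.$$

The second step is Pinsker's inequality for the Bernoulli laws with parameters $(1+k/M)/2$ and $(1+t)/2$.

Write $q=\sqrt{Mp(1-p)}$ and $\omega=k/\sqrt M$. The coefficient of $e^{2ic\psi}$ in $H$ is bounded by the mean of $|H|$ over $\psi$. Using $2\sin\psi\ge\psi$ on $[0,\pi/2]$, we get

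$$|g_c|\binom Mcp^c(1-p)^{M-c}\le e^{MI(k/M)}\int_0^\infty e^{-\frac12\max(q\psi-\omega,\,0)^2}d\psi\le e^{MI(k/M)}\,\frac{\omega+2}{q}.$$

By Stirling's formula, the binomial probability on the left is at least $1/(Cq)$. This proves (13) and the Theorem.
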